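# Close, Then Erase: A Short Proof That XLearner's Skeleton Is Harmonious

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional dependencies (FDs) break the faithfulness assumption behind constraint-based causal discovery. The XInsight framework of Ma et al. therefore learns a graph on the attributes that no other attribute determines, and attaches the remaining attributes as leaves. Its main theorem says that the resulting skeleton is *harmonious*: it is minimal among the skeletons of maximal ancestral graphs for which the data distribution is Markov. We give a shorter proof, in which the Markov property follows from one observation about walks and one identity between conditional probabilities. The proof applies to categorical and numerical attributes alike. It also covers two situations that the original argument does not discuss.

## 1 Introduction

Tables used in data analysis often have columns that are functions of other columns. Such columns create conditional independences that mislead causal discovery.

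**Example 1.1.** Suppose City determines State, and State determines Country. Then Country is independent of State given City, and of City given State. An algorithm that trusts faithfulness deletes both edges at Country, although Country depends on both attributes.

Ma et al. [1] address this in XLearner, the causal discovery module of XInsight. XLearner sets the determined attributes aside, runs the FCI algorithm on the rest, and joins each determined attribute to one attribute that determines it. Its guarantee consists of a statement about one leaf (Thm. 3.1 of [1]) and the resulting statement about the algorithm (Thm. 3.2 of [1]).

The difficulty is to show that adding a leaf $X\to Z$ with $Z=f(X)$ preserves the global Markov property. Earlier arguments sort separation statements by the position of $Z$ and derive independence separately for each kind. We treat all statements together, in two moves.

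**Close.** If a separation statement mentions $Z$ but not $X$, then $X$ can be added to one of its two sides.

**Erase.** Once $X$ is present, $Z$ carries no further information. Erasing it leaves a separation in the old graph.

This paper contributes the following.

- We prove both theorems at full strength, using no lemma of [1].
- The proof includes separations that condition on $Z$, and minimality with respect to the old edges.
- The same proof yields a converse and an extension to noisy FDs.

## 2 Preliminary

### 2.1 Data Model

**Attributes and FDs.** Let $V$ be a finite set of random variables with joint distribution $P$. We write $X\xrightarrow{\mathrm{FD}}Z$ if $Z=f(X)$ almost surely for some measurable $f$. These relations between distinct attributes are the edges of the *FD-induced graph* $\mathcal G_{\mathrm{FD}}$. Its *roots* are the nodes without parents.

As in [1], $\mathcal G_{\mathrm{FD}}$ is acyclic, and determined attributes are not almost surely constant. The second assumption appears in the proof of the first lemma of [1]. It is necessary, because the edge to a constant leaf can always be deleted.

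**Conditional Independence.** For disjoint $A,B,C\subseteq V$, the statement $A\perp B\mid C$ means that, for every event $E$ determined by $B$, the probability $P(E\mid A,C)$ is a function of $C$ alone. It then equals $P(E\mid C)$. This relation is symmetric in $A$ and $B$ [2]. All such equalities are meant almost surely.

### 2.2 Causal Discovery with Latent Variables

**Notation and Terminology.** Graphs have directed ($\to$) and bidirected ($\leftrightarrow$) edges, with at most one edge per pair of nodes. The *skeleton* is the underlying undirected graph. Every node counts as its own ancestor. A *walk* may repeat nodes and edges, whereas a *path* may not. An interior occurrence of a node on a walk is a *collider* if both neighboring edges of the walk have an arrowhead there.

**Definition 2.1 (m-separation).** Let $A,B,C$ be disjoint. A path from $A$ to $B$ is *m-connecting* given $C$ if its colliders are ancestors of nodes in $C$ and its other nodes lie outside $C$. We write $A\perp_{\mathcal G}B\mid C$ if $\mathcal G$ has no such path.

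Call a walk *open* given $C$ if its colliders lie in $C$ and all its other node occurrences lie outside $C$. A standard equivalent form of Def. 2.1 is that no open walk joins $A$ to $B$ [3; 4, Sec. 2.1].

**Definition 2.2 (Maximal Ancestral Graph).** A graph is a *MAG* if:

1. it has no directed cycle, and no bidirected edge between a node and one of its ancestors; and
2. any two non-adjacent nodes are m-separated by some set.

**Definition 2.3 (Global Markov Property and Faithfulness).** A graph $\mathcal G$ on a subset of $V$ satisfies *GMP* if $A\perp_{\mathcal G}B\mid C$ always implies $A\perp B\mid C$. *Faithfulness* is the reverse implication.

Requiring GMP only for single nodes $A$ and $B$ gives the same notion. For completeness, Sec. A.3 recalls the proofs of this equivalence and of the walk form of Def. 2.1.

**Constraint-based Causal Discovery.** We use one published fact about FCI [5, Ch. 6; 6], which [1] also relies on. If a MAG $\mathcal M$ satisfies GMP and faithfulness, and independence tests are answered correctly, then FCI run on the nodes of $\mathcal M$ outputs a graph with the skeleton of $\mathcal M$.

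## 3 Skeleton Learning with FD

This section states the results and illustrates the argument. The proofs are in the Supplementary Material.

**Definition 3.1 (Harmonious Skeleton [1]).** An undirected graph $\mathcal S$ is *harmonious* if it is the skeleton of a MAG satisfying GMP, and no graph obtained by deleting one or more edges from $\mathcal S$ has this property.

**Theorem 3.1.** *Let $X\xrightarrow{\mathrm{FD}}Z$, and let $\mathcal S_1$ be a harmonious skeleton on $V\setminus\{Z\}$. Adding the node $Z$ and the edge $X-Z$ to $\mathcal S_1$ gives a harmonious skeleton $\mathcal S$ on $V$.*

The statement in [1] also asks that $Z$ be a sink of $\mathcal G_{\mathrm{FD}}$. We do not need this.

**Example 3.1.** Attach $X\to Z$ to the chain $W\to Y\to X\to T$. The new graph $\mathcal G$ has the separation $T\perp_{\mathcal G}W\mid\{Y,Z\}$. Closing it gives $\{T,X\}\perp_{\mathcal G}W\mid\{Y,Z\}$. Erasing $Z$ leaves a separation that holds in the chain. Hence
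$$P(W\mid T,X,Y,Z)=P(W\mid T,X,Y)=P(W\mid Y),$$
which gives $T\perp W\mid\{Y,Z\}$.

**The XLearner Procedure.** Alg. 1 of [1] has three stages.

1. While $\mathcal G_{\mathrm{FD}}$ has a non-root node, take a deepest node $Z$ and a parent $X$ of $Z$ with least cardinality. Record the edge $X-Z$ and delete $Z$.
2. Run FCI on the remaining nodes.
3. Add the recorded edges, directed as their FDs are.

A deepest node has no remaining children, so deleting it creates no new root. Stage 2 therefore runs on the set $R$ of original roots.

**Theorem 3.2.** *Assume, as in [1], that some MAG on $R$ satisfies GMP and faithfulness, and that independence tests are answered correctly. Then the skeleton returned by XLearner is harmonious.*

## 4 Evaluation

Table 1 compares the proofs of the central step, that a new leaf preserves GMP. Besides [1], it includes the classical argument of Verma and Pearl [7, Thm. 2], which adds a childless node with any number of parents to a directed acyclic graph (DAG).

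**Table 1.** Ingredients used to prove GMP.

| Proof | Graphs | Statements treated separately | Probabilistic work | Conditions on $Z$ |
|---|---|---|---|---|
| Ma et al. [1] | MAGs | two types | two lemmas, each proved by computation | no |
| Verma and Pearl [7] | DAGs | four cases, one by symmetry | two derivations from the semi-graphoid axioms | yes |
| This paper | MAGs | one normal form | Eqn. (1) | yes |

**Coverage.** Both types of separation treated in [1] have $Z$ as an endpoint. Conditioning on $Z$ also needs an argument, because it can destroy independence. For instance, let $Y_1,Y_2$ be independent fair bits, $X=Y_1+Y_2$ and $Z=\min(X,1)$. Then $Y_1$ and $Y_2$ are dependent given $Z$. In addition, [1] checks minimality only for the new edge, whereas Def. 3.1 concerns all edges. Sec. A.1 settles both points.

## 5 Discussion

**A Converse.** Sec. A.1 shows that attaching $X\to Z$ and deleting the leaf $Z$ each turn a MAG satisfying GMP into another one. Deletion shows that, if $\mathcal S$ is harmonious, then $\mathcal S_1$ carries such a MAG. Attachment shows that no proper subgraph of $\mathcal S_1$ does. So $\mathcal S$ is harmonious if and only if $\mathcal S_1$ is.

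**FD in Noisy Data.** Thm. 3.1 remains true if $Z=f(X)$ is weakened to
$$Z\perp V\setminus\{X,Z\}\mid X\qquad\text{and}\qquad Z\not\perp X.$$
The proof uses the FD in only two places. The first condition gives the first equality of Eqn. (1), by the weak union and decomposition rules [2]. The second prevents $Z$ from being isolated. This covers FDs perturbed by noise that is independent of the other attributes, a special case of a question left open in [1].

## 6 Related Work

**Harmonious Skeletons.** Ding et al. [8] introduced harmonious skeletons for systems without latent confounders. The extension to MAGs, the algorithm and both theorem statements are due to Ma et al. [1]. Their results on responsibility scores concern a separate module and are not treated here.

**Markov Properties.** The closest earlier argument is that of Verma and Pearl [7]. Adding one childless node at a time, and joining two connections at that node, are their ideas. Our closing move is a one-node instance of enlarging the two sides of a separation to fill an ancestral set. That device is used by Lauritzen et al. [9] for DAGs and by Koster [10] for mixed graphs; see also [11]. Our erasing move rests on the elementary behavior of conditional independence under functions, recorded by Dawid [2]. Our contribution is to combine these so that one identity handles every separation, and to complete the proof of minimality.

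One could instead derive GMP from Richardson's equivalence of the ordered local and global Markov properties [12]. That theorem contains the step at issue, and we do not use it.

## 7 Conclusion

A separation that mentions a determined leaf can be enlarged to mention its parent, and the leaf can then be erased. This gives the Markov property. Minimality holds because no path between other nodes passes through a leaf. Together, these facts show that XLearner's skeleton is harmonious.

## A Supplementary Material

### A.1 Proof of Thm. 3.1

A superscript minus denotes deletion of $Z$ from a set or a graph.

**Lemma A.1.** *In any graph $\mathcal H$, if $A\perp_{\mathcal H}B\mid C$, then $A^-\perp_{\mathcal H^-}B^-\mid C^-$. The converse holds if $Z\notin A\cup B\cup C$ and $Z$ has at most one neighbor.*

*Proof.* A walk that is open in $\mathcal H^-$ given $C^-$ is open in $\mathcal H$ given $C$. For the converse, no path between two other nodes passes through $Z$. So the paths and ancestor relations among those nodes are the same in both graphs. ∎

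*Proof of Thm. 3.1.* Take a MAG with skeleton $\mathcal S_1$ that satisfies GMP, and add $X\to Z$ to obtain $\mathcal G$. The original MAG is then $\mathcal G^-$.

**$\mathcal G$ is a MAG.** The leaf $Z$ lies on no cycle, so the first condition of Def. 2.2 is preserved. Non-adjacent old nodes keep their separating sets, by the converse in Lemma A.1. Every path from $Z$ to a node other than $X$ has $X$ as a non-collider, so $\{X\}$ separates $Z$ from that node.

**$\mathcal G$ satisfies GMP.** Let $A\perp_{\mathcal G}B\mid C$. Independence passes to subsets of $A$ and $B$, so we may enlarge them as long as they stay separated.

*Close.* If $A\cup B\cup C$ contains $Z$ but not $X$, we add $X$ to $A$ or to $B$. One of these choices preserves the separation. Otherwise there are open walks to $X$ from both $A$ and $B$. Extend each by $X\to Z$, which makes its last visit to $X$ a non-collider outside $C$. If $Z\in A\cup B$, one extended walk is an open walk between $A$ and $B$. If $Z\in C$, the two together form such a walk, meeting at the collider $Z$. This contradicts the separation.

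*Erase.* The adjacent nodes $X$ and $Z$ cannot lie on opposite sides of a separation. After swapping $A$ and $B$ if necessary, neither lies in $B$. Now $A\cup C$ contains $X$ whenever it contains $Z=f(X)$, so $(A,C)$ and $(A^-,C^-)$ determine each other. For every event $E$ determined by $B$,
$$P(E\mid A,C)=P(E\mid A^-,C^-)=P(E\mid C^-).\tag{1}$$
The second equality is GMP for $\mathcal G^-$, since $A^-\perp_{\mathcal G^-}B\mid C^-$ by Lemma A.1. The right side is a function of $C$, so $A\perp B\mid C$.

**$\mathcal S$ is minimal.** Let $\mathcal H$ be a MAG on $V$ that satisfies GMP and whose skeleton is contained in $\mathcal S$. Then $Z$ has at most one neighbor in $\mathcal H$. Deleting $Z$ creates no cycle, so $\mathcal H^-$ is a MAG by Lemma A.1. It satisfies GMP by the converse in that lemma. Since $\mathcal S_1$ is harmonious, $\mathcal H^-$ has every adjacency of $\mathcal S_1$.

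If $X$ and $Z$ were non-adjacent in $\mathcal H$, then $Z$ would be isolated, and GMP would give $Z\perp X$. Then $Z=f(X)$ would be independent of itself and hence constant, which is excluded. So the skeleton of $\mathcal H$ is $\mathcal S$. ∎

### A.2 Proof of Thm. 3.2

*Proof.* Let $\mathcal M$ be the assumed MAG on $R$. Stage 2 returns its skeleton. Two nodes that are non-adjacent in any MAG on $R$ satisfying GMP are independent given some set. By faithfulness, they are then non-adjacent in $\mathcal M$. Hence the skeleton of $\mathcal M$ is harmonious.

Restore the deleted nodes in reverse order, each with its recorded edge. Each is joined to a node that is already present and determines it. By Thm. 3.1, applied to the nodes restored so far together with $R$, the skeleton stays harmonious at every step. ∎

### A.3 Equivalent Forms of the Definitions

Both facts below are standard and do not involve FDs.

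**Paths and Walks.** Take an m-connecting path. At each collider outside $C$, insert a round trip along a shortest directed path to $C$. The result is an open walk.

Conversely, suppose an open walk joins $a\neq b$. Among the walks from $a$ to $b$ whose colliders are ancestors of $C$ and whose other occurrences lie outside $C$, take a shortest one. Suppose it visits a node $W$ twice, and cut out the part between the two visits.

- If the merged visit is not a collider, then one of the two visits was not a collider, so $W\notin C$.
- If it is a collider, follow the original walk from the first visit for as long as its edges are directed forward. This stops at a collider, no later than the second visit. So $W$ is an ancestor of $C$.

In both cases the shorter walk qualifies, a contradiction. The shortest walk is therefore an m-connecting path.

**Nodes and Sets.** Assume GMP for pairs of single nodes, and let $A\perp_{\mathcal G}B\mid C$. Enumerate $A$ as $a_1,a_2,\dots$ and $B$ as $b_1,b_2,\dots$, and put
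$$K_{ij}=C\cup\{a_1,\dots,a_{i-1}\}\cup\{b_1,\dots,b_{j-1}\}.$$
A walk from $a_i$ to $b_j$ that is open given $K_{ij}$ contains a subwalk from $A$ to $B$ with no interior node in $A\cup B$. That subwalk would be open given $C$, so no such walk exists. Hence $a_i\perp b_j\mid K_{ij}$ for all $i,j$. The chain rule, applied first over $j$ and then over $i$, gives $A\perp B\mid C$.
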